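# A SHORT PROOF OF ASYMPTOTIC GLOBAL ROBUSTNESS FOR BAYES ACTIONS

Claude

*Autonomous unpublished manuscript*

Abraham and Cadre (2004) showed that the Bayes actions derived from a class of smooth loss functions converge at rate $\sqrt n$ and are, uniformly over the class, asymptotically linear in the maximum likelihood estimate. We give a short, self-contained proof of their theorem under the original assumptions. Each loss is compared with a squared-error loss before any integration, and the Bayes action is then located by completing a square. The posterior expected loss is never differentiated, and no preliminary consistency theorem is required. The same comparison gives the rate $n$ for the posterior regret under fewer assumptions than before. An example in which the comparison is exact is presented first.

**1. Introduction.** A decision maker can rarely specify a loss function exactly. Global robustness deals with this by letting the loss range over a class $\mathcal L$ and measuring how far apart the resulting answers are; see Ríos Insua and Ruggeri (2000). Many questions of prior robustness take the same form, because a change of prior density can be absorbed into the loss.

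Abraham (2001) studied the limit of the set of Bayes actions as the number $n$ of observations grows. The main theorem of Abraham and Cadre (2004), their Theorem 4.1, gives the rate of convergence and the limit distribution, uniformly over $\mathcal L$ and for possibly misspecified models. Their results on the posterior regret and on the range of the posterior expected loss all depend on it. For further work in this direction, see Abraham (2005).

The original proof, which is the only one we know, expands the equation stating that the gradient of the posterior expected loss vanishes. It requires a uniform expansion of posterior expectations (their Theorem 8.1), a justification for differentiating under the integral (Lemma 8.1), confinement of the Bayes actions to a compact set (Lemma 8.2), their uniform consistency (Lemma 8.3), convergence of random Hessians at intermediate points (Lemma 8.4) and a result on inverting matrix-valued processes (Lemma 8.6).

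Our proof uses two pointwise inequalities instead. When the parameter is close to its limit, a loss is nearly quadratic around the limiting optimal decision, and it is larger by a fixed amount away from that decision. We integrate these inequalities and compare the Bayes action with the minimizer of the quadratic. The result is a single error bound that does not involve the loss. Consistency, the rate and the linear expansion all follow from it.

Several ingredients are classical. Comparing a minimizer with the minimizer of an approximating quadratic is a standard device in M-estimation; see Pollard (1985), Hjort and Pollard (1993) and the proof of Theorem 5.23 in van der Vaart (1998). We truncate the posterior as Abraham and Cadre do, following Strasser (1975). For a single loss, the asymptotics of Bayes estimators were studied by Bickel and Yahav (1969) and, under misspecification, by Bunke and Milhaud (1998), among others. Closest in spirit is the work of Requadt, Li and Munk (2025), who reduce a locally quadratic estimation loss to a quadratic one and use a separation condition similar to (4.5) below. They treat one loss at a time, by means of the Bernstein–von Mises and argmin theorems. Neither theorem is used here.

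Section 2 contains the example. Section 3 fixes the notation, and Section 4 states and proves the theorem. Section 5 treats the posterior regret, and Section 6 examines which assumptions were used. The assumptions on the model and the one auxiliary lemma are in Section 7.

**2. Example.** Fix a parameter value $\theta$, a decision $d^\theta$, a matrix $\varphi$ and a positive definite quadratic form $q$. Consider the squared-error loss
$$l(\sigma,d)=q\bigl(d-d^\theta+\varphi(\sigma-\theta)\bigr),$$
where $\sigma$ is the parameter and $d$ the decision. Suppose that the posterior has a finite second moment and mean $\theta+m$, and put $u=-\varphi m$. The posterior expected loss $l^n$ satisfies
$$l^n(d^\theta+v)-l^n(d^\theta)=q(v-u)-q(u).\tag{2.1}$$
Thus the Bayes action is $d^\theta+u$, and the regret of the decision $d^\theta+v$ is $q(v-u)$. For a whole class of such losses, the data enter these quantities only through the vector $m$, so uniformity over the class presents no probabilistic difficulty. We shall see in (4.7) that (2.1) holds for general classes up to a negligible error.

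## 3. Preliminaries and notation.

3.1. *The model.* The observations $X_1,X_2,\dots$ are independent and identically distributed, and $Q$ is the law of the whole sequence. The working model is a jointly measurable family of densities $h_\sigma(x)$, $\sigma\in\Theta=\mathbb R^k$, which need not contain the true distribution. We write $\pi$ for the prior, $\pi_n$ for the posterior, which is supposed to exist almost surely, and $\theta_n$ for the maximum likelihood estimate. The assumptions M of Abraham and Cadre are listed in Section 7.1. They provide a point $\theta$ around which $\pi_n$ concentrates, and a centered normal limit $Z_\theta$ for $\sqrt n(\theta_n-\theta)$.

The symbol $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm or the associated operator norm, and $B(x,r)$ is an open Euclidean ball. The conditions on the losses are the same for either norm, and we state them with $|\cdot|$.

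3.2. *The class of loss functions.* Decisions belong to $\mathcal D=\mathbb R^p$. A loss is a map $l:\Theta\times\mathcal D\to[0,\infty)$ that is measurable in $\sigma$ and twice continuously differentiable in $d$. Its gradient and Hessian in $d$ are $D_{01}l$ and $D_{02}l$. The Jacobian of $D_{01}l$ in $\sigma$, when it exists, is $D_{11}l$.

The class $\mathcal L$ is assumed to be *locally $\pi$-dominated*. This means that each decision is the center of an open ball $B$ for which
$$\max\{l(\sigma,d),\,|D_{01}l(\sigma,d)|,\,|D_{02}l(\sigma,d)|\}\le g_B(\sigma),\qquad l\in\mathcal L,\ \sigma\in\Theta,\ d\in B,\tag{3.1}$$
with some $g_B\in L_1(\pi)$ that is bounded near $\theta$.

3.3. *The Bayes actions process.* Put $l^n(d)=\int l(\sigma,d)\,\pi_n(d\sigma)$. As in Abraham and Cadre (2004), we suppose that, almost surely, every $l^n$, $l\in\mathcal L$, attains its minimum. We let $d_l^n$ be any minimizer.

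Suprema over $\mathcal L$ need not be measurable. For this reason, $\xrightarrow{Q^*}$, $o_Q$ and $O_Q$ refer to outer probability, and $\rightsquigarrow$ is weak convergence in the sense of van der Vaart and Wellner (1996). Functions on $\mathcal L$ carry the supremum norm. We use two elementary facts from that book. Continuous maps preserve weak convergence (Theorem 1.3.6), and so do perturbations that tend to $0$ in outer probability (Lemma 1.10.2, Slutsky's lemma).

**4. Asymptotics of the Bayes actions process.** The following conditions on $\mathcal L$ are those of Abraham and Cadre, with their labels.

1a. Each $l(\theta,\cdot)$ has a unique minimizer $d_l^\theta$.

1b. All the maps $D_{01}l(\cdot,d_l^\theta)$ are continuously differentiable on a common neighborhood $V_\theta$ of $\theta$.

1c. The matrices $G_l=D_{11}l(\theta,d_l^\theta)$ and $H_l=D_{02}l(\theta,d_l^\theta)$ are bounded over $\mathcal L$, and $\inf_l|\det H_l|>0$.

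1d. The maps $D_{11}l(\cdot,d_l^\theta)$, $D_{02}l(\cdot,d_l^\theta)$ and $l(\cdot,d)$ are continuous at $\theta$, uniformly over $l\in\mathcal L$ and over $d$ in any compact set.

1e. There are functions $\rho_\eta\in L_1(\pi)$, $\eta>0$, with $\sup_{V_\theta}\rho_\eta\to0$ as $\eta\to0$, such that
$$|D_{02}l(\sigma,d)-D_{02}l(\sigma,d_l^\theta)|\le\rho_\eta(\sigma),\qquad l\in\mathcal L,\ \sigma\in\Theta,\ d\in B(d_l^\theta,\eta).$$

1f. For some $r>0$ and some compact $K\subset\mathcal D$,
$$\gamma:=\inf_{l}\inf_{\sigma\in B(\theta,r)}\inf_{d\notin K}l(\sigma,d)-\sup_l\inf_{d\in K}l(\theta,d)>0.$$

1g. For all $\eta>0$,
$$\kappa(\eta):=\inf_l\inf_{|d-d_l^\theta|\ge\eta}\,[l(\theta,d)-l(\theta,d_l^\theta)]>0.$$

Set $\varphi(l)=H_l^{-1}G_l$ and $q_l(v)=\frac12v^tH_lv$.

THEOREM 4.1 [Abraham and Cadre (2004)]. *Under* 1a–1g *and the assumptions* M:

(i) $\sqrt n\,\sup_{l\in\mathcal L}\|d_l^n-d_l^\theta+\varphi(l)(\theta_n-\theta)\|\xrightarrow{Q^*}0$.

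(ii) $\sqrt n\,(d_l^n-d_l^\theta)_{l\in\mathcal L}\rightsquigarrow(\varphi(l)Z_\theta)_{l\in\mathcal L}$.

(iii) $\sqrt n\,\sup_{l\in\mathcal L}\|d_l^n-d_l^\theta\|\rightsquigarrow\sup_{l\in\mathcal L}\|\varphi(l)Z_\theta\|$.

In particular, the Hausdorff distance between $\{d_l^n:l\in\mathcal L\}$ and $\{d_l^\theta:l\in\mathcal L\}$ is $O_Q(n^{-1/2})$.

PROOF OF THEOREM 4.1. The eigenvalues of $H_l$ are nonnegative by 1a. By 1c they are bounded above and their product is bounded away from $0$. Hence there are positive constants $\lambda$ and $C$ such that, for all $l$ and $v$,
$$q_l(v)\ge\lambda|v|^2,\qquad|\varphi(l)|\le C.\tag{4.1}$$
Condition 1f gives
$$l(\sigma,d)\ge l(\theta,d_l^\theta)+\gamma,\qquad\sigma\in B(\theta,r),\ d\notin K,\tag{4.2}$$
and taking $\sigma=\theta$ shows that $d_l^\theta\in K$. Cover the closed unit neighborhood of $K$ by finitely many balls as in (3.1), and let $g$ be the sum of the corresponding $g_B$. Since losses are nonnegative, the increment $R_l(\sigma,v)=l(\sigma,d_l^\theta+v)-l(\sigma,d_l^\theta)$ satisfies
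$$R_l(\sigma,v)\ge-g(\sigma)\ \text{ for all }v,\qquad|R_l(\sigma,v)|\le g(\sigma)\ \text{ for }|v|\le1.\tag{4.3}$$

STEP 1 (Two pointwise inequalities). Fix $\varepsilon\in(0,\lambda/4]$. By 1e, choose $\eta\in(0,1]$ with $\rho_\eta\le\varepsilon/2$ on $V_\theta$, and put $c=\frac13\min\{\gamma,\kappa(\eta)\}$. By 1d, choose a ball $U\subset V_\theta\cap B(\theta,r)$, centered at $\theta$, on which $g$ is bounded and
$$|D_{02}l(\sigma,d_l^\theta)-H_l|\le\varepsilon/2,\qquad|D_{11}l(\sigma,d_l^\theta)-G_l|\le\varepsilon,\qquad|l(\sigma,d)-l(\theta,d)|\le c$$
for all $l\in\mathcal L$ and $d\in K$. Then, for all $l\in\mathcal L$ and $\sigma\in U$,
$$|R_l(\sigma,v)-q_l(v)-v^tG_l(\sigma-\theta)|\le\varepsilon\bigl(\tfrac12|v|^2+|v|\,|\sigma-\theta|\bigr)\qquad\text{if }|v|<\eta,\tag{4.4}$$
$$R_l(\sigma,v)\ge c\qquad\text{if }|v|\ge\eta.\tag{4.5}$$

Indeed, (4.4) is Taylor's formula for $l(\sigma,\cdot)$ at $d_l^\theta$. The Hessian is within $\varepsilon$ of $H_l$ throughout $B(d_l^\theta,\eta)$. The gradient at $d_l^\theta$ is within $\varepsilon|\sigma-\theta|$ of $G_l(\sigma-\theta)$, by 1b, the mean value inequality and $D_{01}l(\theta,d_l^\theta)=0$.

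For (4.5), let $d=d_l^\theta+v$. We have $l(\sigma,d)\ge l(\theta,d_l^\theta)+2c$, by 1g and the choice of $U$ if $d\in K$, and by (4.2) otherwise. On the other hand, $l(\sigma,d_l^\theta)\le l(\theta,d_l^\theta)+c$.

STEP 2 (Integration). Let $W_n$ be the random ball of Lemma 7.1. Write $w_n=\pi_n(W_n)$, let $E_n$ denote expectation under $\pi_n(\cdot\mid W_n)$, and set
$$m_n=E_n(\sigma-\theta),\qquad a_n=E_n|\sigma-\theta|,\qquad\xi_n=w_n^{-1}\int_{W_n^c}g\,d\pi_n.$$
These random variables depend neither on $l$ nor on $\varepsilon$. The lemma says that, in probability, $w_n\to1$ and $W_n$ shrinks to $\theta$, and that
$$m_n=\theta_n-\theta+o_Q(n^{-1/2}),\qquad a_n=O_Q(n^{-1/2}),\qquad\xi_n=o_Q(n^{-1}).\tag{4.6}$$
We may therefore work on the event
$$\Omega_n=\{w_n>0,\ W_n\subset U,\ \xi_n<c,\ Ca_n<\eta\},$$
whose probability tends to $1$. On this event $g$ is $\pi_n$-integrable, so $l^n(d_l^\theta)$ is finite and $v_l=d_l^n-d_l^\theta$ minimizes
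$$\Delta_l(v)=\frac{l^n(d_l^\theta+v)-l^n(d_l^\theta)}{w_n}=E_nR_l(\cdot,v)+w_n^{-1}\int_{W_n^c}R_l(\cdot,v)\,d\pi_n.$$

If $|v|\ge\eta$, then (4.3) and (4.5) give $\Delta_l(v)\ge c-\xi_n>0=\Delta_l(0)$. Thus $|v_l|<\eta$.

Now put $u_l=-\varphi(l)m_n$, so that $q_l(v)+v^tG_lm_n=q_l(v-u_l)-q_l(u_l)$. From (4.3), (4.4) and $2|v|a_n\le|v|^2+a_n^2$, we get the analogue of (2.1):
$$|\Delta_l(v)-q_l(v-u_l)+q_l(u_l)|\le\varepsilon(|v|^2+a_n^2)+\xi_n\qquad\text{if }|v|<\eta.\tag{4.7}$$

STEP 3 (Comparison). Since $|u_l|\le Ca_n<\eta$, we can apply (4.7) to both sides of the inequality $\Delta_l(v_l)\le\Delta_l(u_l)$. With (4.1) and $|v_l|^2\le2|v_l-u_l|^2+2|u_l|^2$, this yields
$$\begin{aligned}\lambda|v_l-u_l|^2&\le\varepsilon(|v_l|^2+|u_l|^2+2a_n^2)+2\xi_n\\&\le2\varepsilon|v_l-u_l|^2+(3C^2+2)\varepsilon a_n^2+2\xi_n.\end{aligned}$$
As $2\varepsilon\le\lambda/2$, we conclude that, on $\Omega_n$,
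$$\frac\lambda2\,n\sup_{l\in\mathcal L}|v_l-u_l|^2\le(3C^2+2)\,\varepsilon\,na_n^2+2n\xi_n.\tag{4.8}$$
Here $na_n^2=O_Q(1)$, $n\xi_n=o_Q(1)$ and $\varepsilon$ is arbitrarily small. Hence the left-hand side is $o_Q(1)$. By (4.1) and (4.6) we may replace $m_n$ with $\theta_n-\theta$ in $u_l$, and (i) follows.

By (4.1), the linear map $z\mapsto(\varphi(l)z)_{l\in\mathcal L}$ is continuous for the supremum norm. Since $-Z_\theta$ and $Z_\theta$ have the same law, (ii) follows from (i), M1 and Slutsky's lemma. Taking norms gives (iii). □

**5. Posterior regret.** Suppose that the decision maker uses the Bayes action $d_0^n$ of a particular loss $l_0\in\mathcal L$. If the true loss is $l$, the posterior regret is
$$\operatorname{reg}_l^n(d_0^n)=l^n(d_0^n)-l^n(d_l^n).$$
Because (4.7) approximates the values of $l^n$, it also gives Theorem 5.2 of Abraham and Cadre (2004). Their additional conditions 2a–2d are not needed.

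THEOREM 5.1. *Let $\mathcal L_1\subset\mathcal L$ be a nonempty class with $d_l^\theta=d_{l_0}^\theta$ for all $l\in\mathcal L_1$. Under* 1a–1g *and the assumptions* M,
$$n\sup_{l\in\mathcal L_1}\operatorname{reg}_l^n(d_0^n)\rightsquigarrow\Psi(Z_\theta),\qquad\text{where }\ \Psi(z)=\sup_{l\in\mathcal L_1}q_l\bigl((\varphi(l)-\varphi(l_0))z\bigr).$$

PROOF. Write $v_0=v_{l_0}$. On $\Omega_n$ the regret equals $w_n[\Delta_l(v_0)-\Delta_l(v_l)]$, so (4.7) gives
$$|w_n^{-1}\operatorname{reg}_l^n(d_0^n)-q_l(v_0-u_l)|\le q_l(v_l-u_l)+\varepsilon(|v_0|^2+|v_l|^2+2a_n^2)+2\xi_n.$$
We have shown that $v_l-u_l=o_Q(n^{-1/2})$ and $v_l=O_Q(n^{-1/2})$ uniformly in $l$. Since the $H_l$ are bounded and $\varepsilon$ is arbitrary, the left-hand side is uniformly $o_Q(n^{-1})$. Moreover,
$$v_0-u_l=(\varphi(l)-\varphi(l_0))m_n+o_Q(n^{-1/2})$$
uniformly in $l$. Therefore $n\sup_{l\in\mathcal L_1}\operatorname{reg}_l^n(d_0^n)=\Psi(\sqrt n\,m_n)+o_Q(1)$. The function $\Psi$ is continuous, being a supremum of quadratic forms with uniformly bounded coefficients, and $\sqrt n\,m_n\rightsquigarrow Z_\theta$. □

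**6. Discussion.** The proof of Theorem 4.1 uses less than was assumed. In (3.1), only the loss has to be dominated, not its derivatives. Condition 1e is used only for $\sigma\in V_\theta$, and the integrability of $\rho_\eta$ plays no role. Assumption M4 is used only for first moments.

Exact minimization is also unnecessary. Suppose that $l^n(d_l^n)\le\inf l^n+\beta_n$ for all $l$, where $\beta_n=o_Q(n^{-1})$. The proof applies with $\xi_n$ replaced by $\xi_n+\beta_n/w_n$.

In one respect we draw more from the assumptions than the original proof does. Comparing values requires the posterior mass outside $W_n$ to be $o_Q(n^{-1})$, whereas $o_Q(n^{-1/2})$ suffices for expanding the gradient. Assumption M3 supplies every polynomial rate, so no generality is lost.

## 7. Auxiliary assumptions and results.

7.1. *The assumptions* M.

M1. For some $\theta\in\Theta$, $\sqrt n(\theta_n-\theta)\rightsquigarrow Z_\theta\sim N(0,I_\theta)$.

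M2. Given $g\in L_1(\pi)$ and $\alpha>0$, there is $\zeta>0$ such that
$$\int_{\|\sigma-\theta\|\ge\alpha}g\,d\pi_n=o_Q(e^{-\zeta n}).$$

The remaining assumptions concern $T_n(\sigma)=\sqrt n\,I_\theta^{-1/2}(\sigma-\theta_n)$, so $I_\theta$ is understood to be invertible. Let $F_n$ be the image of $\pi_n$ under $T_n$. For $b>0$, put
$$B_n^b=\{\tau:\|\tau\|\le\sqrt{b\log n}\},\qquad W_n^b=T_n^{-1}(B_n^b).$$

M3. Given $s>0$, there are $b,A>0$ such that $Q\bigl(\pi_n(\Theta\setminus W_n^b)>An^{-s}\bigr)\to0$.

M4. There is a probability distribution $F_\theta$ with mean zero such that
$$\int_{B_n^b}f\,dF_n\to\int f\,dF_\theta$$
in probability, for $b>0$ and every measurable $f$ bounded in absolute value by a multiple of $1+\|\tau\|^2$.

In Abraham and Cadre (2004), the ball in M4 is described as centered at $\theta$, although their change of variables (8.2) uses the center $0$, as we do. The lemma below holds under either reading. For the center $\theta$, take $W_n=\{\sigma:\|T_n(\sigma)-\theta\|\le\sqrt{(b+1)\log n}\}$ in its proof; this set contains $W_n^b$ for large $n$.

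7.2. *The truncated posterior.*

LEMMA 7.1. *Let $g\ge0$ be $\pi$-integrable and bounded near $\theta$. Under the assumptions* M*, there are random balls $W_n$ such that $w_n=\pi_n(W_n)\to1$ and $\sup_{\sigma\in W_n}|\sigma-\theta|\to0$ in probability, and such that the variables $m_n$, $a_n$ and $\xi_n$ of Step 2 satisfy* (4.6).

PROOF. By M3 with $s=2$, choose $b$ so that $W_n=W_n^b$ satisfies $1-w_n=O_Q(n^{-2})$. The identity
$$\sigma-\theta=\theta_n-\theta+n^{-1/2}I_\theta^{1/2}T_n(\sigma)\tag{7.1}$$
and M1 show that $\sup_{W_n}|\sigma-\theta|\to0$ in probability. Choose $\alpha>0$ such that $g$ is bounded on $\{\|\sigma-\theta\|<\alpha\}$. By M2,
$$w_n\xi_n\le(1-w_n)\sup_{\|\sigma-\theta\|<\alpha}g(\sigma)+\int_{\|\sigma-\theta\|\ge\alpha}g\,d\pi_n=o_Q(n^{-1}).$$
Finally, $E_nf(T_n)=w_n^{-1}\int_{B_n^b}f\,dF_n$. Applying M4 to the coordinate functions and to the norm gives $E_nT_n=o_Q(1)$ and $E_n|T_n|=O_Q(1)$. The assertions about $m_n$ and $a_n$ now follow from (7.1) and M1. □
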